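\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{A Short Proof of the Square-Root Bounds on Restaking Savings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Restaking savings measure the extra stake, relative to the existing stake,
that is needed to split a secure restaking graph into separate secure
Proof-of-Stake (PoS) protocols. For graphs with $n$ validators and no isolated
vertices, Mamageishvili and Sudakov proved that the savings are at most
$2\sqrt n-1$ and can be of order $\sqrt n$. We give simpler proofs of both
bounds. For the upper bound, one application of the Cauchy--Schwarz inequality
replaces their greedy covering and gives $\sqrt n$. For the lower bound, a
single count replaces their case analysis. A separate refinement shows that the
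worst-case savings with at most $n$ validators are within $2$ of
$\frac12\sqrt n$.
\end{abstract}

\section{Introduction}

A Proof-of-Stake (PoS) protocol deters attacks by confiscating the stake of the
validators who take part in them. Under restaking, one deposit backs several
services at once. In both designs, security means that no group of validators
can gain more from an attack than it forfeits.

Mamageishvili and Sudakov~\cite{MS} asked how much capital this reuse saves.
Suppose that the validators of a secure restaking system must stop reusing
their deposits and divide them among their services. We may give them new
stake, but we may not remove any. The least amount of new stake that makes
every service secure, as a multiple of the old total, is called the
\emph{restaking savings}. The main result of~\cite{MS} is that with $n$
validators its worst-case value is $\Theta(\sqrt n)$.

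The difficulty is that small deposits must be placed somewhere, and their
owners have little to lose. The following example shows this, along with two
ways to deal with it.

\begin{example}
Two services have values $3$ and $1$. An attack on either needs more than
$\frac18$ of the stake placed on it. A validator with stake $4$ secures both
services, and two validators with stake $\frac14$ each secure only the second.
\end{example}

This system is secure: the large validator cannot gain more than it loses, and
the small ones hold a share of only $\frac19$. If the large validator moves all
its stake to the first service, the small ones can profitably attack the
second. We can repair that service by restoring the missing stake, at cost $4$,
or by giving one more unit to each small validator, at cost $2$. Our proof of
the upper bound takes the cheaper of these two repairs at each service, and
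bounds its cost by the geometric mean of the two.

\paragraph*{Our Contributions}
All results concern secure restaking graphs with positive total stake and no
isolated vertices, as is implicit in~\cite{MS}.
\begin{enumerate}
\item We prove that the savings are at most $\sqrt n$
(Theorem~\ref{thm:upper}). For every $n\ge1$, this implies the bound
$2\sqrt n-1$ of \cite[Theorem~1]{MS}. The proof needs no covering procedure and
no degree threshold.
\item We prove, without case analysis, that graphs with $m$ services and
$m^2+1$ validators can have savings $\Omega(m)$ (Theorem~\ref{thm:lower}). This
is \cite[Theorem~2]{MS}, and it completes the proof of the $\Theta(\sqrt n)$
result.
\item As a supplement, we show that the leading constant in the worst case is
$\frac12$ (Theorem~\ref{thm:sharp} and Corollary~\ref{cor:sharp}). The proofs
in~\cite{MS} place it between $\frac13$ and $2$. This argument is longer, and
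the first two results do not depend on it.
\end{enumerate}

\subsection*{Related Work}
Restaking was proposed by the EigenLayer project~\cite{EL}. Durvasula and
Roughgarden~\cite{DR} use the graph model below to study cascades of attacks.
Later papers consider rewards~\cite{CP}, elastic allocations of
stake~\cite{BE} and correlated slashing~\cite{ZCM}.

The closest work is~\cite{MS}, which contains the only earlier proofs of the
square-root bounds that we know of. Its upper bound repeatedly selects a
service with at least $\sqrt n$ uncovered validators, and then pays separately
for the selected services and for the rest. Its lower bound distinguishes three
cases according to the subset sums of the stakes. We borrow three ingredients
from that paper, and prove what we need about each. The two repairs come from
the proof of its Proposition~3. Placing each stake on its owner's first service
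occurs in the proof of its Proposition~4, a bound in terms of the security
parameters. The graph in our lower bound is the one from its Theorem~2, with
different weights.

\section{Notation and Model}

We use the model of~\cite{MS}. A restaking graph
$G=(S,\pi,\alpha,V,\sigma,E)$ has:
\begin{itemize}
\item services $S=\{1,\dots,m\}$, with values $\pi_s\ge0$ and security
parameters $\alpha_s\in[0,1]$;
\item a set $V$ of $n$ validators, with stakes $\sigma_v\ge0$;
\item edges $E\subseteq S\times V$, recording which validators secure which
services.
\end{itemize}
We write $N_G(s)$ for the set of validators adjacent to $s$. For a vector $x$,
let $x(A)=\sum_{a\in A}x_a$, and let $T(x)$ be the sum of all its entries.
Throughout, $G$ has no isolated vertices and $T(\sigma)>0$.

\begin{definition}
A set $A\subseteq V$ can attack $s$ if
$\sigma(A\cap N_G(s))/\sigma(N_G(s))>\alpha_s$.\footnote{We read $0/0$ as $1$,
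so that leaving a service without stake does not protect it.} Let $M(A)$ be the
set of services that $A$ can attack. The graph $G$ is secure if
$\sigma(A)\ge\pi(M(A))$ for every $A\subseteq V$.
\end{definition}

A PoS protocol for $s$ is a restaking graph with the single service $s$ and
some stakes $c_v\ge0$ for $v\in N_G(s)$. If its total stake $C$ is positive, it
is secure exactly when
\begin{equation}\label{eq:pos}
c(A)<\pi_s\quad\Longrightarrow\quad c(A)\le\alpha_sC
\qquad\text{for every }A\subseteq N_G(s).
\end{equation}

\begin{definition}
A stake vector $\sigma'$ is feasible if $\sigma'_v\ge\sigma_v$ for all $v$, and
each validator $v$ can divide the whole of $\sigma'_v$ among its services so
that all $m$ resulting PoS protocols are secure. The restaking savings of a
secure graph $G$ are
\[
RS(G)=\min_{\sigma'\text{ feasible}}\frac{T(\sigma')-T(\sigma)}{T(\sigma)}.
\]
\end{definition}

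For the upper bounds we normalize $G$, without changing its security or its
savings. We scale stakes and values by a common factor so that $T(\sigma)=1$.
A service with $\alpha_s=1$ can never be attacked, so we set its value to $0$.
The set $V$ can attack every other service, and so a secure graph satisfies
\begin{equation}\label{eq:norm}
T(\pi)\le T(\sigma)=1.
\end{equation}

\section{Results}

Section~\ref{sec:main} contains the complete proof of the two square-root
bounds. Section~\ref{sec:constant} determines the leading constant.

\subsection{Restaking Savings}\label{sec:main}

\begin{theorem}\label{thm:upper}
Every secure restaking graph $G$ with $n$ validators and no isolated vertices
satisfies $RS(G)\le\sqrt n$.
\end{theorem}

\begin{proof}
Assume~\eqref{eq:norm}. Let every validator place its whole stake on its
lowest-numbered service. Let $V_s$ be the set of validators placed on $s$, and
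let $n_s=|V_s|$, so that $\sum_sn_s=n$. A service with $n_s\ge1$ can be secured
with new stake in either of two ways.
\begin{itemize}
\item \emph{Restore:} give each $v\in N_G(s)\setminus V_s$ a new stake
$\sigma_v$ on $s$. A profitable attack on this protocol would also be one in
$G$. The cost is at most $1$.
\item \emph{Top up:} give each $v\in V_s$ an extra $\pi_s$ on $s$. Every attack
then forfeits at least $\pi_s$. The cost is $n_s\pi_s$.
\end{itemize}
The cheaper repair costs at most $\min(1,n_s\pi_s)\le\sqrt{n_s\pi_s}$.
Restoring service $1$ is free, because $V_1=N_G(1)$.

A service with $n_s=0$ is secured by giving $\pi_s$ to one of its validators.
Together, these services cost their total value $q$, and $q\le\sqrt{n_1q}$
because $q\le1\le n_1$. By the Cauchy--Schwarz inequality,
\[
RS(G)\le\sqrt{n_1q}+\sum_{s\ge2:\ n_s\ge1}\sqrt{n_s\pi_s}
\le\sqrt{n\,T(\pi)}\le\sqrt n.\qedhere
\]
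\end{proof}

The next theorem shows that this order of growth is attained.

\begin{theorem}\label{thm:lower}
For every integer $m\ge1$ and every $0<\epsilon\le1/m$, there is a secure
restaking graph $G$ with $m$ services and $m^2+1$ validators such that
\[
RS(G)\ge\frac{m}{2(1+m\epsilon)}-1\ge\frac m4-1.
\]
\end{theorem}

\begin{proof}
Each service has value $1$, security parameter $\epsilon$, and $m$
\emph{private} validators of stake $\epsilon$ that secure no other service. One
more validator has stake $m$ and secures all services. A set containing this
validator forfeits at least $T(\pi)=m$. Any other set holds a share of at most
$m\epsilon/(m+m\epsilon)<\epsilon$ in each service. Hence $G$ is secure.

Take a secure division of a feasible vector, and consider one service, with
stakes $c_v$ and total $C$. Each of its private validators has
$c_v\ge\epsilon$. Suppose that $C<m/2$, and call a set $A$ \emph{light} if
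$c(A)<1$. By~\eqref{eq:pos}, a light set holds at most $\epsilon C<\frac12$, so
the union of two light sets is light. The private validators with $c_v<1$
therefore form a light set. They hold at most $\epsilon C$ together, so there
are at most $C$ of them. There are also at most $C$ validators with $c_v\ge1$.
This gives $m\le2C$, a contradiction.

Thus every service receives at least $m/2$, and every feasible vector has total
at least $m^2/2$. Since $T(\sigma)=m(1+m\epsilon)$, the bound follows.
\end{proof}

By Theorems~\ref{thm:upper} and~\ref{thm:lower}, these graphs have
$RS(G)\in\Theta(m)=\Theta(\sqrt n)$. This completes the proof of Theorems~1
and~2 and Corollary~1 of~\cite{MS}.

\subsection{The Leading Constant}\label{sec:constant}

We can save an asymptotic factor of two in Theorem~\ref{thm:upper} by topping
up only the richer validators of each service. The stake that they receive also
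dilutes the share of the poorer ones.

\begin{theorem}\label{thm:sharp}
Every secure restaking graph $G$ with $n$ validators and no isolated vertices
satisfies $RS(G)\le\frac12\sqrt n+2$.
\end{theorem}

\begin{proof}
Assume~\eqref{eq:norm}, and number the services so that $W=\sigma(N_G(1))$ is
the largest of the numbers $\sigma(N_G(s))$. Place the stakes as in
Theorem~\ref{thm:upper}, and let $w_s=\sigma(V_s)$. Service $1$ is secure, and
$\sum_{s\ge2}w_s=1-W$. We claim that each service $s\ge2$ can be secured at
cost at most
\begin{equation}\label{eq:claim}
\tfrac12\sqrt{Wn_s(\pi_s+w_s)}+2\pi_s.
\end{equation}
The theorem follows from this claim, since the Cauchy--Schwarz inequality gives
\[
RS(G)\le\tfrac12\sqrt{nW(2-W)}+2\le\tfrac12\sqrt n+2.
\]

If $n_s=0$ or $\pi_s=0$, a cost of $\pi_s$ suffices, so suppose that both are
positive. Order $V_s$ by increasing stake, and let $p_j$ be the total stake of
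its first $j$ members. The averages $p_j/j$ are nondecreasing for $j\ge1$. Let
$i\in\{0,\dots,n_s\}$ be the largest index with $p_i<\pi_s$. Then
\begin{equation}\label{eq:prefix}
p_i\le\alpha_sW
\qquad\text{and}\qquad
\frac{n_s\pi_s}{i+1}\le\pi_s+w_s.
\end{equation}
The first inequality holds because otherwise the first $i$ members could
profitably attack $s$ in $G$. The second is clear if $i=n_s$, and otherwise
follows from $\pi_s/(i+1)\le p_{i+1}/(i+1)\le w_s/n_s$.

Put $t=n_s\pi_s/(W+(i+1)\pi_s)$. By the AM--GM inequality
and~\eqref{eq:prefix},
\[
tW\le\frac{n_s\pi_sW}{2\sqrt{W(i+1)\pi_s}}
\le\tfrac12\sqrt{Wn_s(\pi_s+w_s)}.
\]
To prove~\eqref{eq:claim}, it is therefore enough to secure $s$ at cost at most
$tW+2\pi_s$. If $t\ge1$, we restore $s$, which costs at most $W$.

If $t<1$, let $j=\lfloor ti\rfloor<n_s$, and share a new stake of $tW+2\pi_s$
equally among the last $n_s-j$ members of $V_s$. Each of them receives at least
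$\pi_s$, because $j\ge t(i+1)-2$ gives
\[
(n_s-j)\pi_s\le n_s\pi_s-t(i+1)\pi_s+2\pi_s=tW+2\pi_s.
\]
The resulting protocol has total stake $C\ge tW$. A set with stake below
$\pi_s$ contains none of these members, so it holds at most
\[
p_j\le tp_i\le\alpha_stW\le\alpha_sC.
\]
By~\eqref{eq:pos}, the protocol is secure.
\end{proof}

\begin{corollary}\label{cor:sharp}
Let $RS_n$ be the supremum of $RS(G)$ over secure restaking graphs with at most
$n$ validators and no isolated vertices. Then $|RS_n-\frac12\sqrt n|\le2$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:sharp}. The lower bound is trivial for
$n=1$. For $n\ge2$, apply Theorem~\ref{thm:lower} with
$m=\lfloor\sqrt{n-1}\rfloor\ge\sqrt n-1$ and $\epsilon=1/m^2$ to get
\[
RS_n\ge\frac{m^2}{2(m+1)}-1\ge\frac{m-3}{2}\ge\tfrac12\sqrt n-2.\qedhere
\]
\end{proof}

\subsection*{Interpretation of Results}

The proof of Theorem~\ref{thm:upper} shows that the square-root bound requires
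no search for a good cover. Any numbering of the services works, and the
validators can place their stakes without knowing any degrees or values. Each
service then chooses its repair independently of the others.

The parameter $\epsilon$ in Theorem~\ref{thm:lower} serves two purposes. As
$\epsilon\to0$, the bound tends to $(m-2)/2$, compared with $(m-2)/3$
in~\cite{MS}. For $\epsilon=1/m$, the savings, the maximum degree and
$1/\alpha_s$ are all of order $m$. So these graphs, like the original example,
also match the upper bounds of~\cite{MS} in terms of degrees and security
parameters, up to constant factors.

\section{Conclusion}

The square-root upper bound on restaking savings follows from choosing the
cheaper of two repairs at each service and applying the Cauchy--Schwarz
inequality. The matching lower bound follows from counting the private
validators above and below the value of a service. A partial top-up locates the
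worst case within $2$ of $\frac12\sqrt n$. We leave open the exact value of
$RS_n$.

\end{document}
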